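# Incentives for Optimal Arrival When Agents May Not Show Up

Claude

*Autonomous unpublished manuscript*

## Abstract

In a temporal cooperative game, the worth of a group depends on the order in which its members arrive. Goyal, Doshi and Nath characterized the online reward-sharing rules under which every agent weakly prefers the optimal order of the whole population. We ask how much of the worth can be paid out if this incentive must hold whichever agents show up.

We answer this exactly, in the worst case, for games assembled from copies of any fixed project in which a lone agent creates no worth. The answer is the value of a linear program on the project alone, which compares its best orders with its *random* orders. For convex or all-or-nothing projects of this kind, it is attained by capping rewards at the extended Shapley value of the agents present. For an arbitrary project, full payout is always possible if and only if the project is order-independent and has a population monotonic allocation scheme. Finally, for $n$-agent convex games, with convexity including the empty sequence, the best guarantee is $\Theta(1/\sqrt n)$.

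## 1 Introduction

Consider laboratories joining a research consortium in which certain pairs run joint studies. Each study is worth more if the laboratory that collects the samples joins before the one that analyzes them. The organizer wants a reward rule under which every laboratory favors the most valuable schedule. Some laboratories, however, may lose their funding and never join. The best schedule for the others may then be quite different, and rewards already paid cannot be taken back.

Goyal et al. (2026) model order effects of this kind as *temporal cooperative games* (TCGs). Their SeqShare mechanisms satisfy three axioms. *Online individual rationality* (OIR) says that rewards never fall, and *sequential efficiency* (SE) says that all worth is paid out. *Incentive for optimal arrival* (I4OA) says that everyone weakly prefers the optimal order. The first two axioms allow for agents who never arrive. The third refers only to the optimal order of the full population, which one absence makes unattainable.

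We therefore require I4OA for every set of attending agents, and ask what fraction of the worth can still be paid out. In the consortium, a simple rule caps each laboratory's reward at its share of what a *random* order of those present would produce. This looks wasteful, since it never examines the optimal order. We prove that no rule has a better worst-case guarantee, even with complete information and unlimited computation.

### 1.1 Our Contributions

- We define *robust* I4OA and reduce its feasibility to the existence of monotone reward caps (Lemma 1).
- For every project $g$ in which lone agents create no worth, we determine the worst-case payable fraction over all sums of copies of $g$ (Theorem 1). A rule that ignores agents yet to arrive attains it.
- For every project $g$, we characterize when SE, OIR and robust I4OA are compatible on all sums of copies of $g$. Any order effect, however small, makes them incompatible on some such sum (Theorem 2).
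- When the project in Theorem 1 is convex or all-or-nothing, the extended Shapley value is a worst-case optimal cap (Corollary 1).
- For convex games with $n$ agents, as defined in Section 2, the best guarantee lies between $1/\sqrt n$ and $(3+o(1))/\sqrt n$ (Theorem 3).

### 1.2 Related Work

Nowak and Radzik (1994) introduced order-dependent worth and its Shapley value, which Goyal et al. (2026) call Ext-Shap. The latter authors show that their three axioms are feasible exactly under a core-like *basis* condition. They also give games in which no SeqShare rule averages to Ext-Shap. Our mechanism is their cap-filling procedure, with caps that grow as agents arrive.

For order-independent worth, Ge et al. (2024), Aziz et al. (2025) and Lim (2026) study incentives to join or to join early. Cheng and Tan (2026) compute subsidies that keep cost shares stable along an arrival sequence.

Our caps are approximate versions of the population monotonic allocation schemes of Sprumont (1990), who showed that every classical convex game has an exact scheme. Theorem 2 shows that this fails under arbitrarily small order effects. Lemma 2 is a two-sided form of the duality of Norde and Reijnierse (2002). Immorlica et al. (2008) bound monotone cost-sharing schemes for particular covering and location problems by averaging over symmetric instances. We also symmetrize, using the valuation-function device of Hubička et al. (2022), and obtain a matching bound for every project covered by Theorem 1.

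Random order is also the limit for approximating ordering constraint problems, both under the Unique Games hypothesis (Guruswami et al., 2011) and in streaming (Singer et al., 2021). From this literature we borrow the contrast between cyclically shifted and random instances. Those lower bounds restrict computation, so they do not apply to our designer. The main new step here is the gluing construction of Lemma 5, combined with an average over scales. We know of no earlier study of I4OA under uncertain attendance.

## 2 Preliminaries

Let $N$ be a set of $n$ agents. A *sequence* $\pi$ lists distinct agents and may be empty. Its set of agents is $P(\pi)$, and $\pi+i$ denotes $\pi$ followed by $i$. A TCG is a function $v$ on sequences with $v(\emptyset)=0$ and $v(\pi)\le v(\pi+i)$.

For $S\subseteq N$, the *best-order* and *random-order* worths are
$$\hat v(S)=\max_{P(\pi)=S}v(\pi),\qquad \bar v(S)=\frac1{|S|!}\sum_{P(\pi)=S}v(\pi).$$
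The game is *order-independent* if $\hat v=\bar v$. We write $\mathrm{Sh}_i^S(v)$ for the expected marginal contribution of $i$ in a uniformly random order of $S$. This is Ext-Shap of the subgame on $S$, and it sums to $\bar v(S)$.

A TCG is *convex* if $v(\pi+i)-v(\pi)\le v(\pi'+i)-v(\pi')$ whenever $P(\pi)\subseteq P(\pi')$ and $i\notin P(\pi')$. We include the case $\pi=\emptyset$, which Goyal et al. do not. The two definitions agree when single agents have worth zero.

A *rule* $\phi$ assigns to each sequence $\pi$ a nonnegative reward vector $\phi(\pi)$ supported on $P(\pi)$. It may depend on all of $v$.

**Definition 1 (Axioms).** Let $\alpha\in[0,1]$. A rule $\phi$ satisfies

- *OIR* if $\phi(\pi)\le\phi(\pi+j)$ coordinatewise for all $\pi$ and $j\notin P(\pi)$;
- *$\alpha$-SE* if $\alpha v(\pi)\le\sum_i\phi_i(\pi)\le v(\pi)$ for all $\pi$;
- *robust I4OA* if every $S\subseteq N$ has an order $\pi^S$ with $v(\pi^S)=\hat v(S)$ such that $\phi(\pi)\le\phi(\pi^S)$ whenever $P(\pi)\subseteq S$.

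The *robust efficiency* $\mathrm{eff}(v)$ is the largest $\alpha$ for which some rule satisfies all three.

The axioms of Goyal et al. are obtained by taking $\alpha=1$ and imposing the last condition only for $S=N$. Dividing rewards by $\alpha$ gives an equivalent problem in which agents receive at least the worth and the designer pays at most $1/\alpha$ times the worth.

**Definition 2 (Scheme).** A *scheme* is a family $x=(x_i^S)_{i\in S\subseteq N}$ with $x_i^S\le x_i^T$ whenever $i\in S\subseteq T$. Its total at $S$ is $x(S)=\sum_{i\in S}x_i^S$. It lies *between* set functions $f$ and $f'$ if $f(S)\le x(S)\le f'(S)$ for all nonempty $S$. It is a *population monotonic allocation scheme* (PMAS) of $f$ if its totals equal $f$.

A scheme with nonnegative totals on singletons is nonnegative. Complete proofs of the results below are in the appendices.

## 3 The CapShare Class of Mechanisms

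Each scheme between $\alpha\hat v$ and $\hat v$ defines a rule. We regard $x^S$ as a vector that is zero outside $S$.

> **Algorithm 1: CapShare($x$).** Start with $\phi(\emptyset)=0$. When $j$ arrives after $\pi$:
> 1. Set $S=P(\pi+j)$ and $\tau(\pi+j)=\min\{v(\pi+j),\,x(S)\}$.
> 2. Move the reward vector along the segment from $\phi(\pi)$ to $x^S$ until its coordinates sum to $\tau(\pi+j)$. Call the result $\phi(\pi+j)$.

**Lemma 1.** *A TCG $v$ has a rule satisfying OIR, $\alpha$-SE and robust I4OA if and only if some scheme $x$ lies between $\alpha\hat v$ and $\hat v$. In that case CapShare($x$) is such a rule.*

*Proof sketch.* The rewards at the orders $\pi^S$ form a scheme. Conversely, CapShare never exceeds the caps and reaches them at every optimal order. ∎

**Remark.** Our upper bounds also apply if the incentive is relaxed. Suppose that $\phi$ satisfies $\alpha$-SE and only $\kappa\phi(\pi)\le\phi(\pi^S)$ for $P(\pi)\subseteq S$, where $\kappa\in[0,1]$. Then $x_i^S=\kappa\max_{P(\pi)\subseteq S}\phi_i(\pi)$ is a scheme between $\alpha\kappa\hat v$ and $\hat v$. Hence $\alpha\kappa\le\mathrm{eff}(v)$, even without OIR.

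## 4 Networks of Projects

**Definition 3 (Network).** A *project* is a TCG $g$ on a set of roles $K=\{1,\dots,k\}$, with $k\ge2$. It is *joint* if $g(r)=0$ for every single role $r$. A *$g$-network* is a game
$$v(\pi)=\sum_{e\in E}g(\pi|e),$$
where $E$ is a finite list of injections $e:K\to N$. Here $\pi|e$ lists the roles $r$ with $e(r)\in P(\pi)$, in the order in which their agents arrive. The network is *linear* if any two of its projects share at most one agent.

The guarantee for all $g$-networks is governed by a linear program on the roles:
$$\rho(g)=\max\{\alpha\in[0,1]:\ \text{some scheme on }K\text{ lies between }\alpha\hat g\text{ and }\bar g\}.$$
By Lemma 1, $\mathrm{eff}(g)$ is given by the same program with the budget $\hat g$ in place of $\bar g$.

**Theorem 1.** *For every joint project $g$,*
$$\inf\{\mathrm{eff}(v):v\text{ is a }g\text{-network}\}=\rho(g).$$
*The infimum is the same over linear networks. If $y$ is an optimal scheme for $\rho(g)$, then CapShare achieves $\rho(g)$ on every $g$-network with the caps*
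$$x_i^S=\sum_{(e,r):\ e(r)=i}y_r^{\,e^{-1}(S)}.\tag{1}$$

The upper bound rests on the next proposition. It does not assume monotonicity, and networks of an arbitrary real function $h$ are defined by the same formula.

**Proposition 1.** *Let $h$ be a real function on sequences over $K$ that vanishes on sequences of length at most one, and let $\alpha\in[0,1]$. Suppose that every linear $h$-network $v$ has a scheme between $\alpha\hat v$ and $\hat v$. Then some scheme on $K$ lies between $\alpha\hat h$ and $\bar h$.*

*Proof sketch.* From a certificate of infeasibility we build two coalitions whose agents play matching mixtures of roles. In the first, one order is optimal for almost all projects at once. In the second, no order does much better than a random one. We enlarge the second coalition, adding negligible worth, until each of its original agents lies in a rescaled copy of the first. By monotonicity, each is owed what it would receive in that copy. Together these claims exceed the available worth. ∎

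For full efficiency, the project need not be joint.

**Theorem 2.** *Let $g$ be any project. Every $g$-network has a rule satisfying OIR, SE and robust I4OA if and only if $g$ is order-independent and $\hat g$ has a PMAS.*

*Proof sketch.* Subtract the stand-alone worths and apply Proposition 1 with $\alpha=1$. A scheme between $\hat h$ and $\bar h$ forces $\hat h=\bar h$. ∎

Thus the three axioms cannot hold throughout any class that contains an order-dependent game and is closed under renaming agents, adding irrelevant agents and taking sums.

### 4.1 Running Time of CapShare

For a fixed joint project, $y$ is computed once. Each arrival then takes $O(n+|E|)$ arithmetic operations. Since $y_r^{\{r\}}=0$, the caps (1) use only projects with at least two members present, and only the roles of those members. The rule never finds an optimal order. That task is NP-hard already for $g(12)=1$, $g(21)=0$, where it is the maximum acyclic subgraph problem (Karp, 1972).

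## 5 Caps Inspired by Shapley

Call a project *all-or-nothing* if its worth is zero until all $k$ roles have arrived.

**Corollary 1.** *Let $g\neq0$ be a joint project that is convex or all-or-nothing. Then*
$$\rho(g)=\min_{A:\ \hat g(A)>0}\ \frac{\bar g(A)}{\hat g(A)},$$
*and CapShare with the caps $x^S=\mathrm{Sh}^S(v)$ achieves this value on every $g$-network $v$.*

*Proof sketch.* The vectors $\mathrm{Sh}^A(g)$ form a scheme that uses the entire budget $\bar g$. ∎

These caps depend only on the subgame of the agents present, so the decomposition into projects need not be known.

**Table 1.** *Exact worst-case guarantees for some all-or-nothing projects.*

| Project | Convex | $\rho(g)$ |
|---|---|---|
| $g(12)=1+\varepsilon,\ g(21)=1$ | yes | $(2+\varepsilon)/(2+2\varepsilon)$ |
| $g(12)=1,\ g(21)=0$ | yes | $1/2$ |
| worth 1 if role $k$ comes last, else 0 | yes | $1/k$ |
| worth 1 in a single order, else 0 ($k\ge3$) | no | $1/k!$ |

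**Example 1.** The ratio formula can fail for other projects. Let $k=3$, with worth $0$ for single roles and $1$ for all ordered pairs. Give three full orders worth $5/4$ and the other three worth $1$. The smallest ratio is $9/10$. However, summing over the three pairs gives $3\alpha\le2y(K)\le9/4$. Paying $3/8$ to each member of every set of size at least two attains this bound, so $\rho(g)=3/4$.

### 5.1 Convex Games

We now drop the network structure and bound the loss in terms of the number of agents.

**Theorem 3.** *Every convex TCG with $n$ agents has $\mathrm{eff}(v)\ge1/\sqrt n$. For every prime power $q\ge4$, some convex TCG with $q^2$ agents has*
$$\mathrm{eff}(v)\le\frac2q+\frac1{q-2}.$$
*Hence the worst case over $n$-agent convex games lies between $1/\sqrt n$ and $(3+o(1))/\sqrt n$.*

*Proof sketch.* Ext-Shap caps serve small coalitions well and equal caps serve large ones well, so we average them. For the upper bound, agents are points of an affine plane. Each line limits what can be paid to agents who complete a team. Each pencil of lines limits what can be paid to their teammates. ∎

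**Remark.** In convex games the loss comes entirely from uncertain attendance. Each subgame, taken by itself, satisfies the basis condition and so has a fully efficient SeqShare rule (Appendix C.3).

## 6 Conclusions and Future Work

When any agent may be absent, the worst-case guarantee for networks of a joint project is obtained by budgeting each project at its random-order worth. Knowing the whole network does not improve this guarantee. For convex and all-or-nothing joint projects, Ext-Shap provides optimal caps, although it need not be attainable as the average of a SeqShare rule in general TCGs.

The results have three limitations. *(i) Worst case.* The networks behind Proposition 1 are very large, and a particular network may allow more than $\rho(g)$. *(ii) Joint projects.* With positive stand-alone worths, Theorem 2 and the lower bound $\rho(g)$ hold, but we do not determine the exact fraction. *(iii) Weak incentives.* As in I4OA, agents may be indifferent between an optimal order and another one.

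It remains open how many agents are needed to approach $\rho(g)$, and what the leading constant in Theorem 3 is.

## References

- H. Aziz, Y. Guo and Z. Sun (2025). Participation incentives in online cooperative games. arXiv:2502.19791.
- S.-F. Cheng and P.-J. Tan (2026). Keeping the core: Dynamic fair and stable cost sharing for freight forwarding. arXiv:2612.21596.
- Y. Ge, Y. Zhang, D. Zhao, Z. G. Tang, H. Fu and P. Lu (2024). Incentives for early arrival in cooperative games. *AAMAS*.
- A. Goyal, D. Doshi and S. Nath (2026). Sequential solution concepts in cooperative games with generalized characteristic functions. *NeurIPS*. First posted on arXiv in October 2025.
- V. Guruswami, J. Håstad, R. Manokaran, P. Raghavendra and M. Charikar (2011). Beating the random ordering is hard: Every ordering CSP is approximation resistant. *SIAM J. Comput.* 40.
- J. Hubička, M. Konečný and J. Nešetřil (2022). All those EPPA classes (strengthenings of the Herwig–Lascar theorem). *Trans. Amer. Math. Soc.* 375.
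- N. Immorlica, M. Mahdian and V. Mirrokni (2008). Limitations of cross-monotonic cost-sharing schemes. *ACM Trans. Algorithms* 4.
- R. M. Karp (1972). Reducibility among combinatorial problems. In *Complexity of Computer Computations*.
- T. Lim (2026). Complementarity, strategic delay, and the timing of compensation. arXiv:2609.20421.
- H. Norde and H. Reijnierse (2002). A dual description of the class of games with a population monotonic allocation scheme. *Games Econ. Behav.* 41.
- A. S. Nowak and T. Radzik (1994). The Shapley value for n-person games in generalized characteristic function form. *Games Econ. Behav.* 6.
- L. S. Shapley (1971). Cores of convex games. *Int. J. Game Theory* 1.
- N. Singer, M. Sudan and S. Velusamy (2021). Streaming approximation resistance of every ordering CSP. *APPROX*.
- Y. Sprumont (1990). Population monotonic allocation schemes for cooperative games with transferable utility. *Games Econ. Behav.* 2.

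## A Appendix to Section 3

### A.1 Proof of Lemma 1

Given a rule, set $x^S=\phi(\pi^S)$. For $S\subseteq T$, robust I4OA at $T$ gives $x^S\le x^T$. The bounds on $x(S)$ are $\alpha$-SE at $\pi^S$.

Conversely, let $x$ lie between $\alpha\hat v$ and $\hat v$. It is nonnegative, so $x(S)$ is nondecreasing in $S$ and $\tau$ is nondecreasing along prefixes.

We show by induction that $0\le\phi(\pi)\le x^{P(\pi)}$ and that $\phi(\pi)$ sums to $\tau(\pi)$, where $\tau(\emptyset)=0$. With $S=P(\pi+j)$, we have $\phi(\pi)\le x^S$ and $\tau(\pi)\le\tau(\pi+j)\le x(S)$. So the point required in step 2 exists, and $\phi(\pi)\le\phi(\pi+j)\le x^S$. This completes the induction and proves OIR.

If $P(\pi)=S$, then $x(S)\ge\alpha v(\pi)$, which gives $\alpha$-SE. If $\pi$ is also optimal for $S$, then $\tau(\pi)=x(S)$ and hence $\phi(\pi)=x^S$. Every sequence $\pi'$ within $S$ has $\phi(\pi')\le x^{P(\pi')}\le x^S$, which is robust I4OA. ∎

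The feasible pairs $(\alpha,x)$ form a nonempty compact set, so the maximum defining $\mathrm{eff}(v)$ is attained. The same holds for $\rho(g)$.

## B Appendix to Section 4

### B.1 Proof of Proposition 1

Assume the hypothesis, and suppose that no scheme lies between $\alpha\hat h$ and $\bar h$. Let $H=\max|h|$. The letters $A,B$ denote nonempty subsets of $K$.

**Step 1: a certificate of infeasibility.**

**Lemma 2.** *There are nonnegative integers $\delta_A$, $\gamma_B$ and $\mu_r(A,B)$, the last defined for $r\in A\subseteq B$, such that*
$$\sum_B\mu_r(A,B)=\delta_A\quad(r\in A),\qquad \sum_A\mu_r(A,B)=\gamma_B\quad(r\in B),\tag{2}$$
$$\alpha\sum_A\delta_A\hat h(A)>\sum_B\gamma_B\bar h(B).\tag{3}$$

*Proof.* Apply Farkas' lemma to the infeasible system
$$y(A)\ge\alpha\hat h(A),\qquad -y(B)\ge-\bar h(B),\qquad y_r^B-y_r^A\ge0\quad(r\in A\subsetneq B).$$
It gives nonnegative multipliers $\delta_A,\gamma_B,f_r(A,B)$ that cancel every variable and satisfy (3). The cancellation equations have integer coefficients and (3) is strict. So we may take the multipliers rational, and then integral.

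For fixed $r$, cancellation says that $f_r$ is a flow on the sets containing $r$, directed by inclusion, with supplies $\delta$ and demands $\gamma$. Decompose it into unit paths, allowing paths of length zero. Let $\mu_r(A,B)$ count the paths from $A$ to $B$. ∎

By (2) and (3), both $\Delta=\sum_A\delta_A$ and $\Gamma=\sum_B\gamma_B$ are positive.

**Step 2: networks on boxes.**

A *box* is a product $Q=Q_1\times\dots\times Q_k$ of finite nonempty sets, called its *sides*. An *$\ell$-line* is specified by a direction $\ell$ and fixed values of the other $k-1$ coordinates.

In a *colored box*, each point is either blank or colored by a permutation $\sigma$ of $K$. This defines a linear $h$-network whose agents are the lines. A point of color $\sigma$ is a project in which role $r$ is played by the $\sigma(r)$-line through that point.

A *scene* $\mathcal S$ is a colored box together with a set $L$ of *present* lines. Its value is $\mathrm{val}(\mathcal S)=\hat v(L)$. A nonblank point has *type* $(\sigma,A)$ if its color is $\sigma$ and the present lines through it are exactly those with directions in $\sigma(A)$. An *embedding* of scenes is a product of injections between corresponding sides that preserves colors and blanks and sends present lines to present lines.

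For $t\in\mathbb Z_{>0}^k$, put $\|t\|=t_1\cdots t_k$. The *blow-up* $\mathcal S[t]$ has sides $Q_\ell\times[t_\ell]$, with colors and presence pulled back from $\mathcal S$. We have
$$\mathrm{val}(\mathcal S[t])=\|t\|\,\mathrm{val}(\mathcal S).\tag{4}$$
For "$\ge$", take an optimal order of $\mathcal S$ and replace each line by all its copies. For "$\le$", fix an order in $\mathcal S[t]$, and independently select one random copy of each coordinate value. The selected sub-box is a copy of $\mathcal S$, so its points contribute at most $\mathrm{val}(\mathcal S)$. Each point is selected with probability $1/\|t\|$, and taking expectations proves (4).

**Lemma 3.** *For every $R$, there are numbers $\xi(\mathcal S,u)\ge0$, defined for all scenes with sides of size at most $R$ and all their present lines $u$, such that*

*(a) $\alpha\,\mathrm{val}(\mathcal S)\le\sum_u\xi(\mathcal S,u)\le\mathrm{val}(\mathcal S)$;*

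*(b) $\xi(\mathcal S,u)\le\xi(\mathcal S',F(u))$ for every embedding $F:\mathcal S\to\mathcal S'$.*

*Proof.* Identify the $c=k!+1$ colors, including blank, with $\mathbb Z_c$. Let $Z$ be the set of pairs $(j,\chi)$ with $j\in[R]$ and $\chi:[R]^k\to\mathbb Z_c$. Color the box $Z^k$ by
$$\big((j_1,\chi_1),\dots,(j_k,\chi_k)\big)\longmapsto\sum_\ell\chi_\ell(j_1,\dots,j_k).$$
By hypothesis, its network $v$ has a scheme $x$ between $\alpha\hat v$ and $\hat v$. Singletons have worth zero, so $x\ge0$.

Given a colored box $Q$ with sides of size at most $R$, choose independent uniform injections $\iota_\ell:Q_\ell\to[R]$, and let $\iota$ be their product. Then choose functions $\chi_{\ell,z}$, for $\ell\in K$ and $z\in Q_\ell$, uniformly subject to
$$\sum_\ell\chi_{\ell,p_\ell}(\iota(p))=\mathrm{color}(p)\qquad\text{for all }p\in Q.$$
The maps $z\mapsto(\iota_\ell(z),\chi_{\ell,z})$ form a random color-preserving injection $\Phi_Q:Q\to Z^k$.

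Different points $p$ constrain disjoint sets of $k$ function values. Any proper subset of such a set consists of independent uniform variables. When we restrict to a sub-box $Q'$, each point outside $Q'$ loses at least one of its $k$ values. Hence the restriction of $\Phi_Q$ to $Q'$ has the law of $\Phi_{Q'}$.

For a scene with box $Q$ and present lines $L$, define
$$\xi(\mathcal S,u)=\mathbb E\,x^{\Phi_Q(L)}_{\Phi_Q(u)}.$$
The restriction property and the monotonicity of $x$ give (b).

A point of $Z^k$ on two lines of $\Phi_Q(L)$ belongs to $\Phi_Q(Q)$, because the two lines have different directions. Points on at most one of these lines contribute nothing. Thus $\hat v(\Phi_Q(L))=\mathrm{val}(\mathcal S)$ for every outcome, which gives (a). ∎

**Step 3: a well-ordered scene and a disordered scene.**

**Lemma 4.** *For every $\varepsilon>0$, there are scenes $\mathcal S,\mathcal T$ and positive integers $a,b,b'$ with the following properties.*

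*(i) $\mathcal S$ has $b$ present lines in each direction. Whenever $\ell\in\sigma(A)$, each present $\ell$-line has exactly $a\delta_A$ points of type $(\sigma,A)$. Moreover,*
$$\mathrm{val}(\mathcal S)\ge k!\,ab\Big(\sum_A\delta_A\hat h(A)-\varepsilon\Big).$$

*(ii) $\mathcal T$ has $b'$ present lines in each direction. Whenever $\ell\in\sigma(B)$, each present $\ell$-line has at least $a\gamma_B$ points of type $(\sigma,B)$. Moreover,*
$$\mathrm{val}(\mathcal T)\le k!\,ab'\Big(\sum_B\gamma_B\bar h(B)+\varepsilon\Big).$$

*Proof.* A blow-up by $(s,\dots,s)$ multiplies the counts on a line by $s$, the numbers of lines by $s^{k-1}$, and the value by $s^k$. It therefore suffices to prove (i) and (ii) with different values of $a$ and pass to a common multiple.

Both constructions use sides $G^k\times W$, where $G$ is a finite abelian group and $W$ is a finite set. Write a point as $(z_\ell,w_\ell)_{\ell\in K}$. Give the $\ell$-line through it the *label* $\sum_{j\ne\ell}z_j(\ell)\in G$. All labels are equally frequent among the $\ell$-lines. Moreover:

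> (∗) On a fixed $\ell$-line, prescribing $w_\ell$ and the labels of the other $k-1$ lines through the point leaves exactly $|G|$ points.

Indeed, the prescription determines $z_\ell(j)$ for $j\ne\ell$ and leaves $z_\ell(\ell)$ free.

*Construction of $\mathcal S$.* Take $G=\mathbb Z_m\times\mathbb Z_2$ with $m>k$, and $W=\mathbb Z_\Delta$. The first component of a line's label is its *time*. The line is present if the second component is $1$. Fix a map $w\mapsto A_w$ on $W$ that takes each value $A$ exactly $\delta_A$ times. For each $A$, fix an order of $K$ that begins with an optimal order of $A$, and let $\mathrm{pos}_A(r)$ be the position of $r$ in it.

At a point, let $A=A_{w_1+\dots+w_k}$. Give the point color $\sigma$ if both of the following hold:

- its present directions are exactly $\sigma(A)$;
- for some $\theta\in\mathbb Z_m$, its $\sigma(r)$-line has time $\theta+\mathrm{pos}_A(r)$ for every $r\in K$.

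Since $m>k$, the times determine $\theta$ and then $\sigma$, so the color is unambiguous. If no $\sigma$ qualifies, the point is blank.

Consider a present $\ell$-line with $\ell\in\sigma(A)$. Type $(\sigma,A)$ allows $\delta_A$ values of $w_\ell$, and it determines $\theta$ and all the other labels. By (∗), the required count holds with $a=2m$.

There are thus $ab\delta_A$ points of type $(\sigma,A)$. Among them $\theta$ is equidistributed, because the times of the present $\ell$-lines are. Order the present lines by time, read in $\{1,\dots,m\}$. Every point of type $(\sigma,A)$ with $\theta\in\{0,\dots,m-k\}$ then contributes $\hat h(A)$. The remaining points form a fraction less than $k/m$, and each falls short by at most $2H$. Taking $m\ge2H\Delta k/\varepsilon$ proves (i).

*Construction of $\mathcal T$.* Take $G=\mathbb Z_2$ and $W=[q]$. The lines with label $1$ are present, so $b'=(2^kq)^{k-1}/2$. Independently at each point, draw a uniform permutation $\sigma$ and an independent set $B$ with probability $\gamma_B/\Gamma$. Color the point $\sigma$ if its present directions are exactly $\sigma(B)$, and leave it blank otherwise.

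Put $\lambda=2q/(k!\,\Gamma)$. By (∗), on a present $\ell$-line with $\ell\in\sigma(B)$, the number of points of type $(\sigma,B)$ is binomial with $2q$ trials and mean $\lambda\gamma_B$.

Now fix an order of the present lines. For each nonempty $D\subseteq K$, exactly $2qb'$ points have present directions $D$. At such a point, the permutations with $\sigma(B)=D$ induce all orders of $B$ equally often. The expected worth of the fixed order is therefore
$$k!\,\lambda b'\sum_B\gamma_B\bar h(B).$$

Fix $\eta\in(0,1)$ and let $q$ grow. The worth is a sum of $\Theta(q^k)$ independent bounded terms. By Hoeffding's inequality, it exceeds its mean by $\eta\,k!\,\lambda b'$ with probability $e^{-\Omega(q^k)}$. There are only $(kb')!=e^{O(q^{k-1}\log q)}$ orders. Likewise, each of the $O(q^{k-1})$ binomial counts falls below $(1-\eta)$ times its mean with probability $e^{-\Omega(q)}$.

For large $q$, some coloring avoids all these events. It satisfies (ii) with $a=\lfloor(1-\eta)\lambda\rfloor$, provided $\eta$ is small enough and $q$ is large enough. ∎

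**Step 4: gluing.**

Fix $\varepsilon$ and the scenes of Lemma 4. For a positive integer $M$, let $t^\ell$ denote $t$ with its $\ell$-th entry multiplied by $M$.

**Lemma 5.** *There is a constant $C$, independent of $M$ and $t$, with the following property. Choose a present $\ell$-line $s_\ell$ of $\mathcal S[t^\ell]$ for each $\ell$. Then $\mathcal T[Mt]$ extends to a scene $\mathcal U$ such that*

*(a) side $j$ of $\mathcal U$ has size at most $CMt_j$;*

*(b) for every $\ell$ and every present $\ell$-line $u$ of $\mathcal T[Mt]$, some embedding of $\mathcal S[t^\ell]$ into $\mathcal U$ sends $s_\ell$ to $u$;*

*(c) $\mathrm{val}(\mathcal U)\le M^k\|t\|\,\big(\mathrm{val}(\mathcal T)+C/M\big)$.*

*Proof.* Call the coordinate values and points of $\mathcal T[Mt]$ *old*. A *bundle* is the set of all copies of one present line of $\mathcal T$, so there are $kb'$ bundles. The lines of a bundle have the same color and type at each value of their free coordinate.

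*The maps.* Fix a bundle $\beta$ of direction $\ell$. For a color $\sigma$, put $r=\sigma^{-1}(\ell)$. For each $A\ni r$, the line $s_\ell$ has $Mt_\ell a\delta_A$ points of type $(\sigma,A)$. For each $B\ni r$, the lines of $\beta$ have at least $Mt_\ell a\gamma_B$ positions of type $(\sigma,B)$.

Assign $Mt_\ell a\mu_r(A,B)$ of the former to distinct positions among the latter. By (2), doing so for all $\sigma,A,B$ assigns the nonblank points of $s_\ell$ injectively to old values of side $\ell$. A point of type $(\sigma,A)$ always goes to a position of type $(\sigma,B)$ with $B\supseteq A$.

For $u\in\beta$, define a product of injections $F_u$ on the coordinate values of $\mathcal S[t^\ell]$ as follows:

- The $\ell$-th coordinates of the nonblank points of $s_\ell$ go to their assigned old values.
- The $k-1$ fixed coordinates of $s_\ell$ go to the fixed coordinates of $u$.
- Every other coordinate value goes to its own *new* value. This value is reserved for $\beta$ and is the same for all $u\in\beta$.

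The sides of $\mathcal U$ consist of the old values and the new values of all bundles. Each bundle adds $O(Mt_j)$ values to side $j$, which proves (a).

*Colors.* Old points keep their colors. If $F_u(p)$ is old, then $p$ is a nonblank point of $s_\ell$, and the two colors agree.

If $F_u(p)$ has a new coordinate, that coordinate identifies $\beta$, and the image point then determines $p$. To see this, note that on side $\ell$ the map does not depend on $u\in\beta$. On any other side, a new value has a unique preimage, and an old value can come only from the fixed coordinate of $s_\ell$. We may therefore give $F_u(p)$ the color of $p$ without conflict. All remaining points are blank.

*Presence.* The present lines of $\mathcal U$ are those of $\mathcal T[Mt]$ together with the images of present lines under all the maps $F_u$. This proves (b).

We check that no old point gains a present line. Suppose that the image under $F_u$ of a present $j$-line passes through an old point, so all its fixed coordinates are old. If $j=\ell$, the image is $u$. If $j\ne\ell$, the preimage passes through a nonblank point $p$ of $s_\ell$, say of type $(\sigma,A)$, and $j\in\sigma(A)$. In $\mathcal T[Mt]$, the point $F_u(p)$ has type $(\sigma,B)$ with $B\supseteq A$. So its $j$-line was already present.

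*Value.* By this check and (4), the old points contribute at most $M^k\|t\|\,\mathrm{val}(\mathcal T)$ under any order.

A nonblank point that is not old has the form $F_u(p)$ with $p\notin s_\ell$, where $u$ lies in a bundle of direction $\ell$. It therefore uses a new value of that bundle on some side $j\neq\ell$. The bundle has only $O(t_j)$ such values, because $\mathcal S[t^\ell]$ is stretched by $M$ in direction $\ell$ alone. By (a), there are $O(M^{k-1}\|t\|)$ such points over all bundles. Each contributes at most $H$, which proves (c). ∎

**Step 5: averaging over scales.**

Fix $M\ge2$ and let $I=\{1,M,\dots,M^{M-1}\}^k$. Apply Lemma 3 with $R$ large enough for all the scenes $\mathcal S[t]$, $\mathcal S[t^\ell]$ and $\mathcal U$ with $t\in I$. By Lemma 5(a), such an $R$ can be fixed before the lines $s_\ell$ are chosen. Define
$$X_\ell(t)=\frac1{\|t\|}\sum_{u\text{ a present }\ell\text{-line}}\xi(\mathcal S[t],u).$$
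By (4) and Lemma 3(a),
$$0\le X_\ell(t)\le\mathrm{val}(\mathcal S),\qquad\sum_\ell X_\ell(t)\ge\alpha\,\mathrm{val}(\mathcal S).$$

The sum of $X_\ell(t^\ell)-X_\ell(t)$ over $t\in I$ telescopes in coordinate $\ell$, so its average is at least $-\mathrm{val}(\mathcal S)/M$. Hence some $t\in I$ satisfies
$$\sum_\ell X_\ell(t^\ell)\ge\Big(\alpha-\frac kM\Big)\mathrm{val}(\mathcal S).\tag{5}$$

The scene $\mathcal S[t^\ell]$ has $b\|t\|/t_\ell$ present $\ell$-lines, whose shares total $M\|t\|X_\ell(t^\ell)$. Choose one of them, $s_\ell$, with share at least $Mt_\ell X_\ell(t^\ell)/b$. Build $\mathcal U$ by Lemma 5.

The scene $\mathcal T[Mt]$ has $b'M^{k-1}\|t\|/t_\ell$ present $\ell$-lines. By Lemmas 5(b) and 3(b), each of them receives in $\mathcal U$ at least the share of $s_\ell$. All other shares are nonnegative, so
$$\frac{b'}b\,M^k\|t\|\sum_\ell X_\ell(t^\ell)\le\mathrm{val}(\mathcal U)\le M^k\|t\|\Big(\mathrm{val}(\mathcal T)+\frac CM\Big).$$

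Combining this with (5) and letting $M\to\infty$ gives $\alpha\,\mathrm{val}(\mathcal S)/b\le\mathrm{val}(\mathcal T)/b'$. By Lemma 4,
$$\alpha\Big(\sum_A\delta_A\hat h(A)-\varepsilon\Big)\le\sum_B\gamma_B\bar h(B)+\varepsilon.$$
Since $\varepsilon$ is arbitrary, this contradicts (3). ∎

### B.2 Proof of Theorem 1

The caps (1) form a scheme, with totals $x(S)=\sum_e y(e^{-1}(S))$. A uniform order of $S$ induces a uniform order on each $e^{-1}(S)$. Therefore
$$\rho(g)\,\hat v(S)\le\rho(g)\sum_e\hat g(e^{-1}(S))\le x(S)\le\sum_e\bar g(e^{-1}(S))=\bar v(S)\le\hat v(S).$$
By Lemma 1, CapShare($x$) achieves $\rho(g)$. This half does not use that $g$ is joint.

Conversely, let $\alpha$ be the infimum of $\mathrm{eff}(v)$ over linear $g$-networks. By Lemma 1, each of them has a scheme between $\alpha\hat v$ and $\hat v$. Proposition 1 with $h=g$ gives $\alpha\le\rho(g)$. ∎

### B.3 Proof of Theorem 2

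If $g$ is order-independent and $\hat g$ has a PMAS, then $\rho(g)=1$, and the first half of B.2 applies.

Conversely, suppose that every $g$-network has robust efficiency $1$. Put
$$h(\pi)=g(\pi)-\sum_{r\in P(\pi)}g(r).$$
An $h$-network has the form $v(\pi)-\sum_{i\in P(\pi)}v(i)$, where $v$ is the $g$-network with the same list of projects. By Lemma 1, $\hat v$ has a PMAS $x$. Then $x_i^S-v(i)$ is a PMAS of the best-order worth of the $h$-network.

Proposition 1 with $\alpha=1$ now gives a scheme $y$ between $\hat h$ and $\bar h$. Since $\bar h\le\hat h$, the two are equal, so $g$ is order-independent. Finally, $y_r^A+g(r)$ is a PMAS of $\hat g$. ∎

## C Appendix to Section 5

In a convex game, the marginal contribution of $i$ is a nondecreasing function $m_i$ of the *set* of its predecessors. For $S\subseteq T$, a uniform order of $T$ induces a uniform order of $S$, in which $i\in S$ has a subset of its former predecessors. Hence $(\mathrm{Sh}^S_i)$ is a scheme, as in Sprumont's classical result.

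### C.1 Proof of Corollary 1

The constraints $\alpha\hat g(A)\le y(A)\le\bar g(A)$ show that $\rho(g)$ is at most the stated minimum.

The family $y^A=\mathrm{Sh}^A(g)$ has totals $\bar g(A)$, so it attains the minimum whenever it is a scheme. For convex $g$, this was just shown. For all-or-nothing $g$, it holds because $y^A=0$ for $A\neq K$ and $y^K\ge0$. For this $y$, linearity of expectation shows that the caps (1) equal $\mathrm{Sh}^S(v)$. ∎

### C.2 Proof of Theorem 3

*Lower bound.* Let $s=|S|$. Each agent is last with probability $1/s$, and marginal contributions are nonnegative and nondecreasing. Thus
$$\bar v(S)\ge\frac1s\sum_{i\in S}m_i(S\setminus\{i\})\ge\frac{\hat v(S)}s.$$
Since $\hat v$ is nondecreasing, $x_i^S=\frac12\big(\mathrm{Sh}_i^S(v)+\hat v(S)/n\big)$ is a scheme. Its totals satisfy
$$\hat v(S)\ge x(S)\ge\frac12\Big(\frac1s+\frac sn\Big)\hat v(S)\ge\frac{\hat v(S)}{\sqrt n}.$$
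Lemma 1 gives $\mathrm{eff}(v)\ge1/\sqrt n$.

*Upper bound.* The agents are the points of the affine plane of order $q$. Keep $d=q-2$ parallel classes and call their lines *blocks*. Fix a cyclic order on each block $T$. For $i\in T$, let $T_i$ be $T$ with the successor of $i$ removed, so that $i\in T_i$ and $|T_i|=q-1$.

On arrival, agent $i$ contributes $1$ if all of $T_i$ is then present for some block $T\ni i$, and contributes $0$ otherwise. This defines a convex game. With $N_i=\bigcup_{T\ni i}T_i$, it has three properties.

1. $\hat v(T_i)\ge1$, by placing $i$ last.
2. $\hat v(T)\le2$. Other blocks meet $T$ in at most one point, so only the agents in positions $q-1$ and $q$ can contribute.
3. $\hat v(N_i)\le1$. Suppose that $T'_j\subseteq N_i$ for a block $T'$. A block avoiding $i$ meets $N_i$ in at most $d<q-1$ points, so $i\in T'$. Then $T'\cap N_i=T'_i$, which forces $j=i$. Thus only $i$ can contribute.

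Let $x$ lie between $\alpha\hat v$ and $\hat v$. By property 2, every block satisfies $\sum_{i\in T}x_i^{T_i}\le x(T)\le2$. There are $dq$ blocks and $q^2$ agents, so some $i$ has
$$\sum_{T\ni i}x_i^{T_i}\le\frac{2d}q.$$
The $d$ sets $T_i\setminus\{i\}$ are disjoint subsets of $N_i$. By monotonicity and properties 1 and 3,
$$1\ge x(N_i)\ge\sum_{T\ni i}\big(x(T_i)-x_i^{T_i}\big)\ge d\alpha-\frac{2d}q.$$
Hence $\alpha\le 2/q+1/(q-2)$.

For general $n$, take the largest prime $q\le\sqrt n$ and add agents who affect nothing. The prime number theorem gives $q=(1-o(1))\sqrt n$. ∎

### C.3 Convex Subgames Satisfy the Basis Condition

The basis condition for the subgame on $S$ asks for a vector $z$ with $\sum_{i\in S}z_i=\hat v(S)$ and $\sum_{i\in P(\pi)}z_i\ge v(\pi)$ for every sequence $\pi$ within $S$. We adapt the marginal-vector argument of Shapley (1971).

Let $z$ be the vector of marginal contributions in an optimal order $\pi^S$. Given $\pi$, append the remaining agents of $S$ in the order of $\pi^S$. Each appended agent $i$ is preceded by all its predecessors in $\pi^S$, so it contributes at least $z_i$. Hence
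$$\hat v(S)\ge v(\pi)+\sum_{i\in S\setminus P(\pi)}z_i,$$
which is the required inequality. ∎
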